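\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{\p}{\longrightarrow}}

\title{An elementary proof and the exact scope of the multiscale limit theorem for practically significant changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastian and Dette proposed a multiscale statistic for deciding whether a gradually varying mean deviates from a benchmark by more than a given threshold. Their main theorem states that the statistic converges weakly to a functional of Brownian motion with a continuous distribution. The proof draws on the theory of multiscale processes and of convex functionals of Gaussian measures.

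We give a short proof which needs neither theory. It consists of one union bound, one variance bound and a compactness argument. The proof also shows that the statement requires a correction. The theorem holds in full if and only if the maximal deviation is attained on an interval. Otherwise the proposed limit is zero, and for a linear trend the statistic tends to $-\infty$. We characterize the remaining cases of convergence, so that each assertion of the theorem is proved wherever it is true.
\end{abstract}

\section{Introduction}

In many applications of change point analysis the mean of a time series is never exactly constant, and the question is whether it has moved far enough to matter. We study this question in the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with centered stationary errors and a piecewise Lipschitz continuous function $\mu$. Given $t_0\in(0,1)$, let $\mu_0^{t_0}$ be the average of $\mu$ over $[0,t_0]$, and let $d_\infty$ be the largest absolute deviation of $\mu$ from this benchmark on $[t_0,1]$. For a threshold $\Delta>0$, the hypotheses of interest are
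\begin{equation}\label{hyp}
H_0(\Delta)\colon d_\infty\le\Delta\qquad\text{vs}\qquad H_1(\Delta)\colon d_\infty>\Delta .
\end{equation}
\citet{BDH21} tested them by local linear smoothing. \citet{BD25} avoided the choice of a bandwidth by comparing the benchmark with local means on many scales. They balance the scales with the additive penalty of \citet{DS01}, which has also been used for densities \citep{DW08} and for piecewise constant signals \citep{FMS14,DEV20}.

The main result of \citet{BD25}, their Theorem 2.2, makes three assertions. The statistic centered at $d_\infty$ converges weakly to a random variable $T_{d_\infty}$. The distribution of $T_{d_\infty}$ is continuous. The statistic centered at $\Delta$ diverges if $d_\infty\ne\Delta$. The proof compares several families of extremal sets and imports three substantial results: the finiteness of the Brownian multiscale statistic \citep{DS01,FMS14}, a discretization argument for multiscale processes \citep{D02,DW08}, and a theorem on convex functionals of Gaussian processes \citep{Bog}. We are not aware of another proof.

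\textbf{Our contribution} is a proof that dispenses with these results and with the scale dependent extremal sets. After the Gaussian approximation we fix one Brownian path and obtain the limit from a single chain of inequalities, \eqref{chain} below. Continuity follows by conditioning on everything except the normal variable that comes from estimating the benchmark. Two facts on short Brownian increments are needed, and each is proved in a few lines.

The theorem cannot be proved as it was stated, because its first two assertions are false for some admissible mean functions. We show that all three hold if the deviation $d_\infty$ is attained on an interval. The third assertion, and the first one for the positive part of the statistic, hold for every $\mu$ (Theorem \ref{main}). If there is no such interval, then $T_{d_\infty}=0$ and continuity always fails. For this case Theorem \ref{noplateau} gives a necessary and sufficient condition for convergence, which a linear trend violates. That theorem is not used in the proof of Theorem \ref{main}.

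Several ingredients have earlier sources. The Gaussian approximation is that of \citet{BD25}, and treating short and long intervals separately is customary \citep{D02}. The qualitative content of our two lemmas goes back to \citet{CES59}. The union bound over a scale dependent grid follows \citet{RW13}, who apply it to a statistic evaluated on the grid only; here the reflection principle extends it to all intervals. Moments of sojourn times are a standard tool for Gaussian extremes \citep{Ber92}. For classical multiscale statistics, continuity of the limit distribution is due to \citet{DPZ06}. Convergence of a positive part is an instance of the thresholded weak convergence of \citet{KM25}. Finally, the size of near-extremal sets also matters for other tests of relevant hypotheses \citep{BDH21,Bas26,Hei26}.

\section{Weak convergence of the multiscale statistic}

Throughout, an interval is a set $I=(s,t]$ with $0\le s<t\le1$, and $|\cdot|$ applied to a set is its Lebesgue measure. We put
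\[
f(x)=\big(\mu_0^{t_0}-\mu(x)\big)\mathbf 1\{x\ge t_0\},\qquad
f_I=\frac1{|I|}\int_If(x)\,dx,\qquad
d_\infty=\operatorname*{ess\,sup}|f| ,
\]
and work under the conditions of \citet{BD25}.

\begin{assumption}
The errors in \eqref{model} are centered and stationary with long run variance $\sigma^2>0$, and the following holds.
\begin{enumerate}
\item[(A1)] There are $p\in(0,1/2)$, $C<\infty$ and a standard Brownian motion $B$ such that, almost surely, $\big|\sum_{i=1}^k\varepsilon_i-\sigma B(k)\big|\le Ck^{1/2-p}$ for all $k\in\N$.
\item[(A2)] The function $\mu$ is piecewise Lipschitz continuous and has finitely many jumps.
\end{enumerate}
\end{assumption}

The proofs allow $C$ to be random. The smallest scale $c_n\in\N$ satisfies
\begin{equation}\label{cn}
n^{1-2p}/c_n\to0,\qquad c_n/n\to0 .
\end{equation}
With $k_0=\lfloor nt_0\rfloor$, let $\mathcal I_n$ be the set of intervals $(j/n,k/n]$ with integers $k_0\le j<k\le n$ and $k-j\ge c_n$. Write $\hat\mu_j^k$ for the mean of $X_{j+1},\dots,X_k$, and $\Gamma(h)=\sqrt{2\log(e/h)}$. The statistics are
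\begin{equation}\label{stat}
\hat T_{n,\Delta}=\max_{(j/n,k/n]\in\mathcal I_n}\Big\{\sqrt{k-j}\,\big(|\hat\mu_0^{k_0}-\hat\mu_j^k|-\Delta\big)-\sigma\Gamma\Big(\frac{k-j}n\Big)\Big\},
\qquad \hat T_n=\hat T_{n,d_\infty}.
\end{equation}

To describe the limit we attach a sign $\tau\in\{-1,1\}$ to each interval $I=(s,t]$. With $B(I)=B(t)-B(s)$ and $\xi=B(t_0)/t_0$, define
\[
Y(I,\tau)=\tau\Big(\sqrt{|I|}\,\xi-\frac{B(I)}{\sqrt{|I|}}\Big)-\Gamma(|I|),
\qquad g(I,\tau)=d_\infty-\tau f_I\ge0,
\]
and
\begin{equation}\label{limit}
T_{d_\infty}=\sigma\lim_{\epsilon\downarrow0}\ \sup\big\{Y(I,\tau): I\subset[t_0,1],\ g(I,\tau)\le\epsilon\big\}.
\end{equation}
For $\epsilon<d_\infty$ the constraint says that $|f_I|\ge d_\infty-\epsilon$ and $\tau=\operatorname{sgn}f_I$, so this is the random variable (2.7) of \citet{BD25}. For $d_\infty=0$ it equals $\sigma M$, where $M$ is the supremum of $Y$ over all $I\subset[t_0,1]$ and both signs. This is the limit they give for that case.

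We call $(I,\tau)$ a \emph{plateau} if $I\subset[t_0,1]$ and $g(I,\tau)=0$. The last condition means that $f=\tau d_\infty$ almost everywhere on $I$, and it is inherited by subintervals. Let
\[
S=\sup\{Y(I,\tau):(I,\tau)\text{ is a plateau}\},\qquad\sup\emptyset=-\infty .
\]

\begin{theorem}\label{main}
Suppose that (A1), (A2) and \eqref{cn} hold. Then $T_{d_\infty}=\sigma\max(S,0)<\infty$ almost surely, and
\begin{equation}\label{pospart}
\max(\hat T_n,0)\dto T_{d_\infty}.
\end{equation}
Moreover:
\begin{itemize}
\item[(1)] If there is a plateau, then $\hat T_n\dto T_{d_\infty}$ and the distribution of $T_{d_\infty}$ is continuous. In particular, $\hat T_{n,\Delta}\dto T_\Delta$ if $d_\infty=\Delta$.
\item[(2)] With or without a plateau, $\hat T_{n,\Delta}\pto-\infty$ if $d_\infty<\Delta$, and $\hat T_{n,\Delta}\pto\infty$ if $d_\infty>\Delta$.
\end{itemize}
\end{theorem}

\begin{remark}
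Our definitions settle four points that are misprinted or implicit in \citet{BD25}. None of them affects the counterexample of Section \ref{sec3}.
\begin{itemize}
\item[(1)] The centering in $\hat T_n$ is $\sqrt{k-j}\,d_\infty$. The factor $\sqrt{k-j}$ is missing in their display, although the text requires $\hat T_n=\hat T_{n,d_\infty}$.
\item[(2)] The penalty in \eqref{stat} carries the factor $\sigma$. Their proof treats $\sigma=1$ and then rescales, which produces this factor. Without it, for $\sigma>1$ and constant $\mu$, disjoint intervals of length $c_n/n$ would already contribute $(\sigma-1)\Gamma(c_n/n)+o_\p(1)\to\infty$.
\item[(3)] We state the condition $c_n/n\to0$ explicitly. It is needed for the statistic to reach all the scales that occur in \eqref{limit}.
\item[(4)] The supremum $d_\infty$ ignores isolated values of $\mu$ at its jumps. If such a value were allowed to increase $d_\infty$, the set in \eqref{limit} would be empty for small $\epsilon$.
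\end{itemize}
\end{remark}

\begin{remark}
Theorem \ref{main} is enough to justify the conservative test of \eqref{hyp} for every $\mu$. By the case $d_\infty=0$, the variable $M$ is positive and continuously distributed. Let $q>0$ be its $(1-\alpha)$-quantile. Under $H_0(\Delta)$ we have $\hat T_{n,\Delta}\le\hat T_n$, so \eqref{pospart} and $T_{d_\infty}\le\sigma M$ give $\limsup_n\p(\hat T_{n,\Delta}\ge\sigma q)\le\alpha$. Consistency follows from part (2). We make no claim about the second test of \citet{BD25}, which estimates the extremal sets.
\end{remark}

\section{Mean functions without a plateau}\label{sec3}

If there is no plateau, Theorem \ref{main} gives $T_{d_\infty}=0$ almost surely. The distribution is then not continuous, and it remains to decide whether $\hat T_n$ converges to it. For $\eta>0$ define
\[
U_n(\eta)=\bigcup\big\{I\in\mathcal I_n:\sqrt{n|I|}\,(d_\infty-|f_I|)\le\eta\big\},
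\qquad \gamma_n=\Gamma(c_n/n).
\]

\begin{theorem}\label{noplateau}
Suppose that (A1), (A2) and \eqref{cn} hold and that there is no plateau.
\begin{itemize}
\item[(a)] We have $\hat T_n\dto T_{d_\infty}=0$ if and only if, with $\log0=-\infty$,
\begin{equation}\label{crit}
\log|U_n(\eta)|=o(\gamma_n)\qquad\text{for every }\eta>0 .
\end{equation}
\item[(b)] If $|\{x:|f(x)|\ge d_\infty-y\}|=O(y^\kappa)$ as $y\downarrow0$ for some $\kappa>0$, then $\hat T_n\pto-\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(1)] Take independent standard normal errors, $\mu(x)=\max(x-t_0,0)$ and $\Delta=d_\infty=1-t_0$. Part (b) applies with $\kappa=1$. Hence $\hat T_{n,\Delta}\pto-\infty$ while $T_\Delta=0$, contrary to both the convergence and the continuity claimed in Theorem 2.2 of \citet{BD25}. Part (b) also covers every $\mu$ that is real analytic and nonconstant on $[t_0,1]$, including the mean functions of their simulation study.
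\item[(2)] The example locates two gaps in the original argument. Step (III) in the proof of their Lemma 5.4 restricts a supremum to intervals whose length is bounded below, but here $g(I,\tau)\le\epsilon$ forces $|I|\le2\epsilon$ for small $\epsilon$. Also, a convex functional of a Gaussian process can have an atom at the lower end of its support.
\item[(3)] Condition \eqref{crit} can hold without a plateau. Let $\mu=0$ on $[0,t_0)$, $\mu(x)=1-e^{-1/(1-x)}$ on $[t_0,1)$ and $\mu(1)=1$, and let $c_n=\lceil n^\beta\rceil$ with $1-2p<\beta<1$. Then $d_\infty-|f|\le1/n$ on $[1-1/\log n,1]$. Thus $|U_n(\eta)|\ge1/(2\log n)$ eventually, whereas $\gamma_n$ is of order $\sqrt{\log n}$.
\end{itemize}
\end{remark}

\section{Proofs}

Dividing the data and $\Delta$ by $\sigma$, we may assume that $\sigma=1$. The functions $Y$ and $g$ are continuous in the endpoints of $I$.

\subsection{Proof of Theorem \ref{main}}

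We use two facts on Brownian increments, which are proved in Section \ref{lemmas}.

\begin{lemma}\label{upper}
Let $U\subset[0,1]$ be a Borel set, $m\ge1$ an integer and $x\ge-\sqrt{2m}$. The probability that $|B(I)|/\sqrt{|I|}>\Gamma(|I|)+x$ for some interval $I\subset U$ with $e^{-m}<|I|\le e^{1-m}$ is at most
\[
8e^3(m+2)^2\,|U|\,e^{-x\sqrt{2m}} .
\]
\end{lemma}

\begin{lemma}\label{lower}
For every interval $J$ and every sign $\tau$ we have $\sup_{I\subset J}Y(I,\tau)>0$ almost surely.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{main}]
For $U=[0,1]$ and every $x>0$ the bound in Lemma \ref{upper} is summable in $m$. The Borel--Cantelli lemma therefore gives
\begin{equation}\label{short}
\limsup_{|I|\to0}\ \max_\tau Y(I,\tau)\le0\qquad\text{almost surely}.
\end{equation}
The intervals with $|I|\ge\delta>0$ form a compact set, so $K=\sup_{I,\tau}Y(I,\tau)$ is almost surely finite.

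\medskip\noindent\textbf{Step 1: Gaussian approximation.}
Let $\check B(t)=n^{-1/2}B(nt)$. The sum $\sum_{i=j+1}^k\mu(i/n)$ differs from $n\int_{j/n}^{k/n}\mu$ by at most the total variation of $\mu$. Hence (A1) yields, almost surely and uniformly in $0\le j<k\le n$,
\[
(k-j)\,\hat\mu_j^k=n\int_I\mu(x)\,dx+\sqrt n\,\check B(I)+O(n^{1/2-p}),\qquad I=(j/n,k/n].
\]
In particular $\sqrt n(\hat\mu_0^{k_0}-\mu_0^{t_0})=\check B(t_0)/t_0+o_\p(1)$. An interval $I\in\mathcal I_n$ extends at most $1/n$ to the left of $t_0$, so $n\int_I(\mu_0^{t_0}-\mu)=n|I|f_I+O(1)$. Since $n^{1/2-p}=o(\sqrt{c_n})$, we obtain uniformly in $I\in\mathcal I_n$
\begin{equation}\label{approx}
\sqrt{k-j}\,(\hat\mu_0^{k_0}-\hat\mu_j^k)=\sqrt{n|I|}\,f_I+\sqrt{|I|}\,\frac{\check B(t_0)}{t_0}-\frac{\check B(I)}{\sqrt{|I|}}+o_\p(1).
\end{equation}
Now $|z|=\max_\tau\tau z$, and $\check B$ is a standard Brownian motion. Thus $\hat T_n$ differs by $o_\p(1)$ from a variable with the same distribution as
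\[
G_n=\max_{I\in\mathcal I_n,\ \tau=\pm1}\big\{Y(I,\tau)-\sqrt{n|I|}\,g(I,\tau)\big\}.
\]

\medskip\noindent\textbf{Step 2: The pathwise limit.}
For $0<\epsilon<t_0$ put
\[
V(\epsilon)=\sup\{Y(I,\tau):I\subset[t_0-\epsilon,1],\ g(I,\tau)\le\epsilon\},\qquad V=\lim_{\epsilon\downarrow0}V(\epsilon).
\]
We claim that almost surely
\begin{equation}\label{chain}
S\overset{\rm(i)}\le\liminf_nG_n\le\limsup_nG_n\overset{\rm(ii)}\le V\overset{\rm(iii)}\le\max(S,0)\overset{\rm(iv)}\le T_{d_\infty}\le V .
\end{equation}
The unlabelled inequalities hold by definition.
\begin{itemize}
\item[(i)] Given a plateau $(I,\tau)$, round the endpoints of $I$ inwards to multiples of $1/n$. For large $n$ this gives a plateau $(I_n,\tau)$ with $I_n\in\mathcal I_n$, and $G_n\ge Y(I_n,\tau)\to Y(I,\tau)$.
\item[(ii)] Distinguishing the cases $g\le\epsilon$ and $g>\epsilon$, we get $G_n\le\max\{V(\epsilon),K-\epsilon\sqrt{c_n}\}$ for $n\ge1/\epsilon$. Let $n\to\infty$ and then $\epsilon\downarrow0$.
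\item[(iii)] Choose pairs $(I_l,\tau_l)$ from the sets defining $V(1/l)$ such that $Y(I_l,\tau_l)\to V$. Along a subsequence the signs are constant and the endpoints converge. If the lengths tend to zero, then $V\le0$ by \eqref{short}. Otherwise the limiting pair is a plateau, and $V\le S$.
\item[(iv)] Every plateau is admitted in \eqref{limit}, so $S\le T_{d_\infty}$. By (A2), for each $\epsilon>0$ there are an interval $J\subset[t_0,1]$ and a sign $\tau$ with $\tau f\ge d_\infty-\epsilon$ on $J$. All $I\subset J$ satisfy $g(I,\tau)\le\epsilon$. Lemma \ref{lower}, applied for $\epsilon=1,\frac12,\frac13,\dots$, gives $T_{d_\infty}\ge0$.
\end{itemize}
It follows that $T_{d_\infty}=V=\max(S,0)\le K$ and $\max(G_n,0)\to T_{d_\infty}$ almost surely, which proves \eqref{pospart}. If there is a plateau, then $S>0$ almost surely by Lemma \ref{lower}. All terms in \eqref{chain} then coincide, and $\hat T_n\dto T_{d_\infty}=S$.

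\medskip\noindent\textbf{Step 3: Continuity.}
Suppose that there is a plateau. As $S>0$, it suffices to show that $\p(S=x)=0$ for $x>0$. Write $S=\max_\tau F_\tau(\tau\xi)$, where
\[
F_\tau(z)=\sup\Big\{\sqrt{|I|}\,z-\tau\frac{B(I)}{\sqrt{|I|}}-\Gamma(|I|):(I,\tau)\text{ is a plateau}\Big\}.
\]
If $F_\tau(z)=x$, then by \eqref{short} the lengths along a maximizing sequence stay above some $\delta>0$. Consequently $F_\tau(z')\ge x+\sqrt\delta\,(z'-z)>x$ for all $z'>z$, and the equation $F_\tau(z)=x$ has at most one solution. The function $F_\tau$ depends only on increments of $B$ after $t_0$, which are independent of the normal variable $\xi$. Conditioning on them gives $\p(F_\tau(\tau\xi)=x)=0$ for both signs. This completes the proof of (1).

\medskip\noindent\textbf{Step 4: Divergence.}
If $d_\infty<\Delta$, then $\hat T_{n,\Delta}\le\hat T_n-\sqrt{c_n}(\Delta-d_\infty)\pto-\infty$ by \eqref{pospart}. If $d_\infty>\Delta$, take $J$ as in (iv) with $\epsilon=(d_\infty-\Delta)/2$ and round it inwards to $J_n\in\mathcal I_n$. Then \eqref{approx} gives $\hat T_{n,\Delta}\ge\epsilon\sqrt{n|J_n|}+O_\p(1)\pto\infty$.
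\end{proof}

\subsubsection{Proofs of Lemmas \ref{upper} and \ref{lower}}\label{lemmas}

\begin{proof}[\bf Proof of Lemma \ref{upper}]
Extend $B$ to a two-sided Brownian motion and put $\delta=e^{-m}/(m+2)$. Rounding the endpoints of $I$ inwards to multiples of $\delta$ gives an interval $J=(a,b]\subset U$ with $m\delta\le|J|\le e(m+2)\delta$. There are at most $|U|/\delta$ choices for the first grid cell of $J$ and at most $e(m+2)$ for its length. Hence at most $e^{m+1}(m+2)^2|U|$ intervals $J$ occur.

Since $\Gamma(|I|)\ge\sqrt{2m}$, the inequality $B(I)/\sqrt{|I|}>\Gamma(|I|)+x$ implies
\begin{equation}\label{RJ}
R_J:=\max_{0\le v,w\le\delta}\{B(b+w)-B(a-v)\}>(\sqrt{2m}+x)\sqrt{|J|}.
\end{equation}
The variable $R_J$ is a sum of three independent terms: $B(J)$ and two maxima, each distributed as $|B(\delta)|$ by the reflection principle. With $\lambda=\sqrt{2m/|J|}$ it follows that
\[
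\E e^{\lambda R_J}\le4e^{\lambda^2(|J|+2\delta)/2}\le4e^{m+2}.
\]
By Markov's inequality, \eqref{RJ} has probability at most $4e^{2-m-x\sqrt{2m}}$. Sum over $J$, and double the result to account for $-B$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lower}]
Let $J=(a,b]$, $N\in\N$, $h=|J|/(N+1)$ and $u=\sqrt{\Gamma(h)^2+2}$. For $0\le v\le N$ put $I_v=(a+vh,a+(v+1)h]\subset J$, and define
\[
W(v)=-\tau B(I_v)/\sqrt h,\qquad L=\int_0^N\mathbf 1\{W(v)>u\}\,dv .
\]
Then $\E L=N\bar\Phi(u)$, where $\bar\Phi$ is the standard normal tail function. The variables $W(v)$ and $W(w)$ are independent if $r=|v-w|\ge1$. If $r<1$, their sum has variance $4-2r$, and because $e^{y^2/2}\bar\Phi(y)$ is decreasing,
\[
\p\big(W(v)>u,\,W(w)>u\big)\le\bar\Phi\big(u/\sqrt{1-r/2}\big)\le\bar\Phi(u)\,e^{-u^2r/4}.
\]
Integration gives $\operatorname{Var}L\le8N\bar\Phi(u)/u^2$. As $N\to\infty$ we have $\bar\Phi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u)$ and $Ne^{-u^2/2}=Nh/e^2\to|J|/e^2$. Chebyshev's inequality therefore yields
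\[
\p(L=0)\le\frac8{Nu^2\bar\Phi(u)}=O(1/u)\to0 .
\]
If $L>0$, then some $v$ satisfies $Y(I_v,\tau)>u-\Gamma(h)-\sqrt h\,|\xi|\ge1/u-\sqrt h\,|\xi|$. The right-hand side is positive with probability tending to one, since $u\sqrt h\to0$. The event in the lemma does not depend on $N$, so it has probability one.
\end{proof}

\subsection{Proof of Theorem \ref{noplateau}}

By Step 1 above we may replace $\hat T_n$ by $G_n$, and \eqref{chain} gives $\limsup_nG_n\le V=0$ almost surely. Fix $\eta>0$, put $h=c_n/n$, and call the intervals in the definition of $U_n=U_n(\eta)$ \emph{good}. There is a family $\mathcal D_n$ of disjoint good intervals of total length at least $|U_n|/2$. To obtain it, order a minimal subcover of $U_n$ from left to right and keep either its even or its odd members. We show that, along any subsequence,
\begin{align}
|U_n|\ge e^{-\eta\gamma_n}\quad&\Longrightarrow\quad\p(G_n\ge-6\eta)\to1,\label{L}\\
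|U_n|\le e^{-\eta\gamma_n}\quad&\Longrightarrow\quad\p(G_n\le-\eta/3)\to1.\label{U}
\end{align}

\noindent\textbf{Lower bound.}
Each $I\in\mathcal D_n$ has a sign $\tau$ with $g(I,\tau)\le\eta/\sqrt{c_n}$. It contains disjoint members of $\mathcal I_n$ of length $h$ that cover at least half of it. As $d_\infty-\tau f\ge0$ almost everywhere, the average of $g(\cdot,\tau)$ over these pieces is at most $2\eta/\sqrt{c_n}$. Hence at least half of them satisfy $g(\cdot,\tau)\le4\eta/\sqrt{c_n}$.

Altogether we obtain $N\ge e^{-\eta\gamma_n}/(8h)$ disjoint intervals $J$ of length $h$, each with a sign $\tau$ such that $\sqrt{c_n}\,g(J,\tau)\le4\eta$. Since $1/h=e^{\gamma_n^2/2-1}$, we have $2\log N\ge(\gamma_n-\eta)^2-O(1)$. The variables $-\tau B(J)/\sqrt h$ are independent and standard normal, so their maximum is $\sqrt{2\log N}+o_\p(1)$. Therefore
\[
G_n\ge\sqrt{2\log N}-\gamma_n-4\eta+o_\p(1)\ge-5\eta+o_\p(1),
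\]
which proves \eqref{L}.

\medskip\noindent\textbf{Upper bound.}
As in (ii), for $n\ge1/\epsilon$ the intervals that are not good contribute at most $\max\{V(\epsilon)-\eta,K-\epsilon\sqrt{c_n}\}$ to $G_n$. The upper limit of their contribution is thus at most $V-\eta=-\eta$.

A good interval satisfies $h\le|I|\le e^{-\eta\gamma_n}$, so its index $m$ in Lemma \ref{upper} lies between $\eta\gamma_n$ and $\gamma_n^2/2$. For large $n$ we may apply the lemma to these $m$ with $U=U_n$ and $x=-\eta/2$. The bounds sum to $O(\gamma_n^6e^{-\eta\gamma_n/2})=o(1)$. With probability tending to one, the good intervals therefore contribute at most $-\eta/2+|U_n|^{1/2}|\xi|$. This proves \eqref{U}.

\medskip\noindent\textbf{Proof of (a).}
Under \eqref{crit}, the implication \eqref{L} applies for every $\eta>0$, and hence $G_n\pto0$. If \eqref{crit} fails, there are $\eta_1,\eta_2>0$ with $|U_n(\eta_1)|\le e^{-\eta_2\gamma_n}$ along a subsequence. The set $U_n(\eta)$ increases with $\eta$, so \eqref{U} applies with $\eta=\min(\eta_1,\eta_2)$ and excludes convergence to zero.

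\medskip\noindent\textbf{Proof of (b).}
On a good interval the average of $d_\infty-|f|$ is at most $\eta/\sqrt{c_n}$. At least half of the interval therefore lies in the set $\{d_\infty-|f|\le2\eta/\sqrt{c_n}\}$. Summing over $\mathcal D_n$ gives
\[
|U_n(\eta)|\le4\,\big|\{d_\infty-|f|\le2\eta/\sqrt{c_n}\}\big|=O(c_n^{-\kappa/2}).
\]
Since $c_n\ge n^{1-2p}$ eventually and $\gamma_n=O(\sqrt{\log n})$, the implication \eqref{U} applies for every $\eta>0$. Hence $G_n\pto-\infty$.\qed

\end{document}
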